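# Combined Phase I, Phase II Methods of Feasible Directions Which Avoid Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the five phase I–phase II algorithms of Polak, Trahan and Mayne for the problem $\min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\}$. The search direction is tilted by a random vector which is held fixed over a stage of several iterations, and the step size rule is adjusted. Feasibility and descent are preserved, and no second derivatives are used or estimated. For $C^2$ data and any noncritical initial point, with probability one, the weak second order necessary condition holds at every regular accumulation point. Regularity means a constant rank condition and, at feasible points, the Mangasarian–Fromovitz condition. At infeasible points the conclusion refers to the constraint violation. Strict complementarity is not needed if the amplitude of the tilt grows without bound, however slowly, near critical points. At nondegenerate points, any constant amplitude suffices for one of the five algorithms.

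## I. Introduction

A method of feasible directions can converge to a point which is not a local solution. The main theorem of Polak, Trahan and Mayne [1] states that the accumulation points of their five algorithms are feasible and satisfy a first order condition. These points can be saddle points (see Appendix B). The theorem also assumes that the active gradients are positively linearly independent throughout $\mathbb R^n$, which excludes even the constraint $1-\|z\|^2\le0$. The later convergence results for related methods in [2,3,4] also concern first order conditions.

Two approaches to second order conditions are known. The first is to compute directions of negative curvature. Methods which use Hessians attain the weak second order condition under linear independence [5], under the Mangasarian–Fromovitz and constant rank conditions [6], and under still weaker qualifications [7]. For linear constraints, a separate subroutine based on gradients can replace the Hessian [8].

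The second approach is to show that a first order iteration leaves saddle points by itself, given a random initial point [9] or added noise [10]. The results of this kind for inequality constrained and nonsmooth problems [11,12] use constant or diminishing step sizes and assume an active manifold, which for nonlinear programs is a condition of strict complementarity type. Line searches are a difficulty even without constraints, where avoidance was proved in [13] for a modified Armijo rule.

In this paper we obtain the conclusion of [6], under its qualification, from an iteration of the second kind. Every iteration is an Armijo step along a first order descent direction. The result holds almost surely from every noncritical initial point and concerns all regular accumulation points. It requires neither strict complementarity, nor isolated critical points, nor Lipschitz continuous Hessians. It applies to phase I as well, so that the global assumption of [1] can be weakened. We know of no earlier result of this kind for nonlinear inequality constraints.

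We also bound the probability that one random draw removes the iterates from the vicinity of a saddle point for good. The bound approaches $1/2$, in any dimension, when the draw is made near enough to the saddle point and an activity tolerance is small enough. In contrast, the probability of guessing a direction of negative curvature can be exponentially small in $n$.

The optimality functions and the first order arguments below come from [1]. Occasional random perturbations are used in [10]. Our key estimate is related to an idea of Carmon and Duchi [14], who perturb the linear term of a cubic model and use the persistence of the sign of one eigencomponent.

## II. An Algorithm Model

Consider the problem
$$\min\{f^0(z)\mid f^j(z)\le0,\ j\in\underline m\},\qquad \underline m\triangleq\{1,\dots,m\},\tag{1}$$
where the $f^j:\mathbb R^n\to\mathbb R$ are continuously differentiable. Let $\psi\triangleq\max_{j\in\underline m}f^j$, $\psi_0\triangleq\max\{0,\psi\}$ and $F\triangleq\{z\mid\psi(z)\le0\}$. We write $B(z,r)$ for a closed ball. For $\epsilon\ge 0$, let
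$$J_\epsilon(z)\triangleq\{j\in\underline m\mid f^j(z)-\psi_0(z)\ge-\epsilon\}.\tag{2}$$
Let $I(z)\triangleq J_0(z)$. Let $N(z)\triangleq I(z)\cup\{0\}$ if $z\in F$, and $N(z)\triangleq I(z)$ otherwise.

We call $z$ *critical* if it has a *multiplier*, that is, numbers $\mu^j\ge0$, $j\in N(z)$, with
$$\sum_{j\in N(z)}\mu^j=1,\qquad\sum_{j\in N(z)}\mu^j\nabla f^j(z)=0.\tag{3}$$
The set $\Sigma$ of critical points is closed, since $N(z')\subset N(z)$ for $z'$ near $z$. It consists of the F. John points of (1) and the infeasible stationary points of $\psi$. Assumption 2 of [1] requires
$$0\notin\operatorname{co}\{\nabla f^j(z)\mid j\in I(z)\}\tag{4}$$
for all $z\in\mathbb R^n$, and implies $\Sigma\subset F$. We do not make this assumption.

A critical point $\hat z$ is *regular* in either of two cases:

- $\hat z\in F$, (4) holds at $\hat z$, and $\{\nabla f^j(z)\mid j\in I(\hat z)\}$ has constant rank for $z$ near $\hat z$;
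- $\hat z\notin F$, and $\{\nabla f^j(z)-\nabla f^l(z)\mid j,l\in I(\hat z)\}$ has constant rank for $z$ near $\hat z$.

It is *nondegenerate* if it is regular, its multiplier is unique, and all components of the multiplier are positive. At a feasible critical point, linear independence of the active gradients implies regularity, and together with strict complementarity it implies nondegeneracy.

For a multiplier $\mu$ at $\hat z$ and $C^2$ data, let
$$H(\hat z,\mu)\triangleq\sum_{j\in N(\hat z)}\mu^j\nabla^2f^j(\hat z),\qquad T(\hat z)\triangleq\{d\mid\langle\nabla f^j(\hat z),d\rangle=0,\ j\in I(\hat z)\}.$$
The *weak second order condition* is
$$\langle d,H(\hat z,\mu)d\rangle\ge0\quad\text{for all }d\in T(\hat z)\text{ and all multipliers }\mu.\tag{5}$$
A *saddle point* is a regular critical point at which (5) fails.

Our algorithms are described by a probability distribution on a Borel set $\Omega$ and by Borel maps $A:\Sigma^c\times\Omega\to\Sigma^c$ and $\epsilon:\Sigma^c\to(0,\infty)$.

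**Algorithm Model**

*Data:* $z_0\notin\Sigma$.

*Step 0:* Set $i=k=0$.

*Step 1:* Set $w_k=z_i$. Draw $\omega_k\in\Omega$ independently of the past.

*Step 2:* Set $z_{i+1}=A(z_i,\omega_k)$ and $i=i+1$.

*Step 3:* If $\epsilon(z_i)\le\|z_i-w_k\|^3$, set $k=k+1$ and go to step 1; else go to step 2. □

The iterations which use $\omega_k$ form a *stage*, and $w_k$ is its *anchor*. For $\Delta>0$, let
$$W(\hat z,\Delta)\triangleq\begin{cases}\{z\in F\mid f^0(z)\le f^0(\hat z)-\Delta\}&\text{if }\hat z\in F,\\ \{z\mid\psi_0(z)\le\psi(\hat z)-\Delta\}&\text{if }\hat z\notin F.\end{cases}\tag{6}$$

**Theorem 1.** Suppose that

(i) $A(z,\omega)\in F$ whenever $z\in F\setminus\Sigma$, and for each compact $Z\subset\Sigma^c$ there is a $\Delta(Z)>0$ such that, for all $\omega$,
$$f^0(A(z,\omega))\le f^0(z)-\Delta(Z)\quad\forall z\in Z\cap F,$$
$$\psi(A(z,\omega))\le\psi(z)-\Delta(Z)\quad\forall z\in Z\setminus F.$$

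Then every accumulation point of $\{z_i\}$ is critical. Let $D\subset\Sigma$ and suppose in addition that

(ii) $\epsilon(z)\to0$ whenever $z$ tends to a point of $\Sigma$;

(iii) for each $\hat z\in D$ there are an open neighborhood $V$ and numbers $\chi,\Delta>0$ such that a stage with any anchor in $V\setminus\Sigma$ reaches $W(\hat z,\Delta)$ with probability at least $\chi$.

Then, with probability one, $\{z_i\}$ has no accumulation point in $D$.

**Proof:** Let $\hat z$ be an accumulation point. By (i), either the iterates are eventually feasible and $f^0(z_i)$ decreases to $f^0(\hat z)$, or they are all infeasible and $\psi(z_i)$ decreases to $\psi(\hat z)$. If $\hat z\notin\Sigma$, then (i), applied to a small ball about $\hat z$, gives a fixed decrease infinitely often. This is impossible, so $\hat z\in\Sigma$.

The anchor $w$ in force when the step from $z_i$ is taken satisfies $\|z_i-w\|^3<\epsilon(z_i)$. By (ii), there are therefore anchors arbitrarily close to $\hat z$. No anchor equals $\hat z$, since anchors are not critical. Hence every neighborhood of an accumulation point contains infinitely many anchors.

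Now fix any $\hat z\in D$ and take $V,\chi,\Delta$ from (iii). The set $W(\hat z,\Delta)$ is closed and does not contain $\hat z$, so we may assume that it does not meet $V$. By (i), the iterates cannot leave $W(\hat z,\Delta)$ once they enter it. Thus each anchor in $V$ is the last one in $V$ with conditional probability at least $\chi$, and
$$\Pr\{\text{more than }l\text{ anchors lie in }V\}\le(1-\chi)^l.\tag{7}$$
With probability one, $V$ contains only finitely many anchors, and hence no accumulation point. Countably many such sets $V$ cover $D$, and the theorem follows. □

## III. Optimality Functions and Tilted Directions

We first recall the optimality functions of [1]. They derive, in order, from those of Zoutendijk, Topkis and Veinott, Pironneau and Polak, Polak and Trahan, and Zukhovitskii, Polyak and Primak. Let $\gamma\ge1$, $C\triangleq[-1,1]^n$, and
$$\phi_\epsilon(z,h)\triangleq\max\{\langle\nabla f^0(z),h\rangle-\gamma\psi_0(z);\ \langle\nabla f^j(z),h\rangle,\ j\in J_\epsilon(z)\},$$
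$$\phi(z,h)\triangleq\max\{\langle\nabla f^0(z),h\rangle-\gamma\psi_0(z);\ f^j(z)-\psi_0(z)+\langle\nabla f^j(z),h\rangle,\ j\in\underline m\}.$$
Then
$$\theta^1_\epsilon(z)\triangleq\min_{h\in C}\phi_\epsilon(z,h),\qquad\theta^2(z)\triangleq\min_{h\in C}\phi(z,h),\tag{8}$$
$$\theta^3(z)\triangleq\min_h\{\tfrac12\|h\|^2+\phi(z,h)\},\qquad\theta^4_\epsilon(z)\triangleq\min_h\{\tfrac12\|h\|^2+\phi_\epsilon(z,h)\},\tag{9}$$
$$\theta^5_\epsilon(z)\triangleq\min_{h\in C,\ h^0\le-\epsilon}\{\langle\nabla f^0(z),h\rangle+\psi_0(z)(\gamma h^0-1)\mid\langle\nabla f^j(z),h\rangle\le h^0,\ j\in J_\epsilon(z)\},\tag{10}$$
with $\theta^5_\epsilon(z)\triangleq0$ if the last program is infeasible.

Fix $\pi\in\{1,\dots,5\}$, $\delta\in(0,1]$ and $\epsilon_0>0$. For $\pi\in\{2,3\}$, let $\epsilon(z)\triangleq-\theta^\pi(z)/\delta$. For $\pi\in\{1,4,5\}$, let $\epsilon(z)$ be the largest $\epsilon\in\{\epsilon_0,\epsilon_0/2,\epsilon_0/4,\dots\}$ with $\theta^\pi_\epsilon(z)\le-\delta\epsilon$. Let $u(z)$ be a minimizing $h$ in the corresponding program, with ties broken by a fixed Borel rule. These are the tolerance and the direction used in [1]. The lemmas below are proved in Appendix A.

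**Lemma 1.** (i) Let $G\ge1$ bound $\|\nabla f^j(z)\|$ for $j\in\underline m$. Suppose that $t\in(0,1]$, $\|d\|\le1$, and
$$\langle\nabla f^0(z),d\rangle-\psi_0(z)\le-t,\qquad\langle\nabla f^j(z),d\rangle\le-t\quad\forall j\in J_t(z).\tag{11}$$
Then $z\notin\Sigma$ and $\epsilon(z)\ge t^2\min\{\epsilon_0,1/(8G)\}$.

(ii) The function $\epsilon(\cdot)$ is defined on $\Sigma^c$ and has a positive lower bound on each compact subset of $\Sigma^c$. Both $\epsilon(\cdot)$ and $u(\cdot)$ are bounded on bounded subsets of $\Sigma^c$.

(iii) For $z\notin\Sigma$, $\epsilon=\epsilon(z)$ and $h=u(z)$,
$$\begin{aligned}f^j(z)-\psi_0(z)+\langle\nabla f^j(z),h\rangle&\le-\delta\epsilon\quad\forall j\in J_\epsilon(z),\\ \langle\nabla f^0(z),h\rangle&\le-\delta\epsilon\quad\text{if }z\in F.\end{aligned}\tag{12}$$

(iv) $\epsilon(z)\to0$ whenever $z\notin\Sigma$ tends to a point of $\Sigma$. □

We shall add to $u(z)$ a vector which preserves (12). For $\eta>0$, let $J=J_{\epsilon(z)+\eta}(z)$ and define the cone
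$$K(z,\eta)\triangleq\begin{cases}\{p\mid\langle\nabla f^0(z),p\rangle\le0;\ \langle\nabla f^j(z),p\rangle=0,\ j\in J\}&\text{if }\psi(z)\le\eta,\\ \{p\mid\langle\nabla f^j(z),p\rangle=\langle\nabla f^l(z),p\rangle\le0,\ j,l\in J\}&\text{if }\psi(z)>\eta.\end{cases}\tag{13}$$
Let $R:(0,\infty)\to(0,\infty)$ be a nonincreasing function, called the *amplitude*, and let $\tau(z)\triangleq\max\{\|u(z)\|,\sqrt{\epsilon(z)}\}$. For a unit vector $\xi$, the *tilted direction* is
$$h(z,\xi,\eta)\triangleq u(z)+p,\qquad p\triangleq\operatorname{Proj}_{K(z,\eta)}\big(\tau(z)R(\epsilon(z))\,\xi\big).\tag{14}$$
The cone is a subspace or half of a subspace, so that $p$ is obtained by linear least squares. By (13), the tilted direction also satisfies (12). In particular it is nonzero.

## IV. The Algorithms

Each value of $\pi$ gives one algorithm.

**Algorithm**

*Data:* $\pi\in\{1,\dots,5\}$; $\alpha,\beta\in(0,1)$; $\gamma\ge1$; $\delta\in(0,1]$; $\epsilon_0,\eta_0,M>0$; an amplitude $R$; $z_0\notin\Sigma$.

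*Step 0:* Set $i=0$.

*Step 1:* Set $w=z_i$. Draw $\xi$ uniformly from the unit sphere and $\eta$ uniformly from $(0,\eta_0]$, independently of each other and of the past.

*Step 2:* Compute $\epsilon=\epsilon(z_i)$ and $h=h(z_i,\xi,\eta)$.

*Step 3:* Find the largest $s=\beta^l$, $l$ an integer, such that
$$s\|h\|\le M\sqrt\epsilon,\qquad z_i+sh\notin\Sigma,\tag{15}$$
$$f^0(z_i+sh)-f^0(z_i)\le-\alpha\delta\epsilon s\ \text{ and }\ z_i+sh\in F,\quad\text{if }z_i\in F,\tag{16}$$
$$\psi(z_i+sh)-\psi(z_i)\le-\alpha\delta\epsilon s,\quad\text{if }z_i\notin F.\tag{17}$$

*Step 4:* Set $z_{i+1}=z_i+sh$ and $i=i+1$. If $\epsilon(z_i)\le\|z_i-w\|^3$, go to step 1; else go to step 2. □

**Comment:** The tests (16) and (17) are those of [1]. The first condition in (15) replaces the step bound of [1]. The second prevents termination exactly at a saddle point. If it is checked last, it costs additional gradients only when an otherwise acceptable point is exactly critical. □

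**Lemma 2.** The algorithm is well defined. It is an instance of the Algorithm Model, with $\omega=(\xi,\eta)$, which satisfies hypothesis (i) of Theorem 1. □

The next result is the central one. Let $\Gamma(\hat z)$ be the least positive number among $\psi_0(\hat z)$ and $\psi_0(\hat z)-f^j(\hat z)$, $j\in\underline m$. If none is positive, let $\Gamma(\hat z)=\infty$.

**Lemma 3.** Let the $f^j$ be $C^2$ and let $\hat z$ be a saddle point. Suppose that either

(a) $R(\epsilon)\to\infty$ as $\epsilon\to0$, or

(b) $\pi=3$ and $\hat z$ is nondegenerate.

Then for each $\chi$ with
$$0<\chi<\tfrac12\min\{1,\Gamma(\hat z)/\eta_0\}\tag{18}$$
there are an open neighborhood $V$ of $\hat z$ and a $\Delta>0$ such that a stage with any anchor $w\in V\setminus\Sigma$ reaches $W(\hat z,\Delta)$ with probability at least $\chi$.

If, in addition, $\pi=3$ and $R(\epsilon)=\sigma(1+\max\{0,\log(1/\epsilon)\})^q$ with $\sigma>0$, $q\ge0$, then with probability at least $\chi$ it does so within $c\,(1+\log(1/\epsilon(w)))^{1+q}$ iterations, where $c$ does not depend on $w$. □

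Our main result now follows.

**Theorem 2.** Let $\pi\in\{1,\dots,5\}$ and $z_0\notin\Sigma$. The algorithm constructs an infinite sequence $\{z_i\}$ with the following properties.

(i) Whatever the random draws, every accumulation point is critical. From the first feasible iterate on, the iterates are feasible and the cost decreases.

(ii) If the $f^j$ are $C^2$ and $R(\epsilon)\to\infty$ as $\epsilon\to0$, then with probability one every regular accumulation point satisfies (5).

(iii) If the $f^j$ are $C^2$ and $\pi=3$, then with probability one every nondegenerate accumulation point satisfies (5). This holds for any amplitude, including an arbitrarily small constant.

**Proof:** Lemma 2 and Lemma 1(iv) give hypotheses (i) and (ii) of Theorem 1, and (i) follows. For (ii), let $D$ be the set of saddle points. For (iii), let $D$ be the set of nondegenerate saddle points. In each case Lemma 3 gives hypothesis (iii) of Theorem 1. □

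**Corollary.** Under the hypotheses of Theorem 2(ii), the following hold with probability one.

(i) If (4) holds everywhere, as in [1], then every accumulation point is a feasible Kuhn–Tucker point. It satisfies (5) if its active gradients have locally constant rank, in particular if they are linearly independent or the constraints are affine.

(ii) If every infeasible critical point is a saddle point, then every accumulation point is feasible.

(iii) Any nondegenerate accumulation point $\hat z$ at which the form $H(\hat z,\mu)$ is nonsingular on $T(\hat z)$ is a strict local minimizer of (1) or, if it is infeasible, of $\psi$.

**Proof:** Parts (i) and (ii) are immediate. In (iii), the form is positive definite on $T(\hat z)$, which is the critical cone because the multiplier is positive. The standard second order sufficient condition applies to (1), or to $\min\{t\mid f^j(z)\le t,\ j\in\underline m\}$. □

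## V. Conclusions

A random tilt, held fixed until the optimality function becomes small in relation to the distance travelled, gives the phase I–phase II methods of [1] a second order convergence property at regular points. It works because one function of the iterate, once it is nonnegative and the tilt is favorable, can only increase near the saddle point. This holds whatever step sizes the line search selects, so no stable manifold theorem is needed.

The result has limits. It concerns the modified algorithms, and its second order part holds almost surely. Without strict complementarity, (5) concerns the subspace $T(\hat z)$ and not the whole critical cone; barrier methods which use Hessians have the same limitation [15]. The neighborhood in Lemma 3 depends on the problem, including its dimension. Finally, an unbounded amplitude may shorten the steps near a minimizer, and we make no claim about the rate of convergence there.

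## Appendix A

**Proof of Lemma 1.** (i) By (11), $\langle\nabla f^j(z),d\rangle<0$ for all $j\in N(z)$, so $z\notin\Sigma$. Let $h=td/(2G)\in C$. Since $\gamma\ge1\ge t/(2G)$,
$$\langle\nabla f^0(z),h\rangle-\gamma\psi_0(z)\le-t^2/(2G).$$
For $j\in J_t(z)$ we have $\langle\nabla f^j(z),h\rangle\le-t^2/(2G)$. For the other constraints, $f^j(z)-\psi_0(z)+\langle\nabla f^j(z),h\rangle\le-t/2$. Also $\frac12\|h\|^2\le t^2/(4G)$.

Hence the first four optimality functions are at most $-t^2/(4G)$ when $\epsilon\le t$. For such $\epsilon$, the pair $(h^0,h)=(-t,d)$ shows that $\theta^5_\epsilon(z)\le-t$. This proves the bound for $\pi\in\{2,3\}$. For $\pi\in\{1,4,5\}$, every $\epsilon\le t^2/(4G)$ passes the test, so $\epsilon(z)\ge\min\{\epsilon_0,t^2/(8G)\}$.

(ii) If $\hat z\notin\Sigma$, separation gives a $d$ with $\|d\|\le1$ and $\langle\nabla f^j(\hat z),d\rangle<0$ for $j\in N(\hat z)$. If $\hat z\notin F$, shorten $d$ so that also $\langle\nabla f^0(\hat z),d\rangle<\psi_0(\hat z)$. For some $t>0$ and all $z$ near $\hat z$, we then have $J_t(z)\subset I(\hat z)$ and (11). The lower bound follows from (i) and compactness.

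For the upper bounds, either $u\in C$ or $\frac12\|u\|^2+\langle\nabla f^0(z),u\rangle-\gamma\psi_0(z)\le0$. Likewise, either $\epsilon(z)\le\epsilon_0$ or $\delta\epsilon(z)\le\|\nabla f^0(z)\|\|u\|+\gamma\psi_0(z)$.

(iii) The optimal value is at most $-\delta\epsilon$, and $f^j\le\psi_0$ for $j\in\underline m$. Thus (12) follows from (8)–(10), where for $\pi=5$ we use $h^0\le-\epsilon\le-\delta\epsilon$.

(iv) Suppose that $z_i\to\hat z\in\Sigma$ and $\epsilon(z_i)\ge\bar\epsilon>0$. By (ii) we may assume $u(z_i)\to\hat u$. For large $i$ we have $I(\hat z)\subset J_{\epsilon(z_i)}(z_i)$, so (12) gives $\langle\nabla f^j(\hat z),\hat u\rangle<0$ for $j\in I(\hat z)$. Moreover,
$$\langle\nabla f^0(z_i),u(z_i)\rangle\le-\delta\bar\epsilon+O(\psi_0(z_i)).$$
For $\pi=5$ this holds because, when $\psi_0(z_i)>0$, the index set in (10) is nonempty and $h^0$ is uniformly bounded below. Hence $\langle\nabla f^0(\hat z),\hat u\rangle<0$ if $\hat z\in F$. In either case we contradict (3). □

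**Proof of Lemma 2.** Let $Z\subset\Sigma^c$ be compact. By Lemma 1, $\epsilon(z)\ge\bar\epsilon>0$ on $Z$. Since $R(\epsilon(z))\le R(\bar\epsilon)$, the directions $h=h(z,\xi,\eta)$ are bounded uniformly in $z\in Z$, $\xi$ and $\eta$. Hence there is an $\bar s\in(0,1]$, independent of $z,\xi,\eta$, such that every $s\in(0,\bar s]$ satisfies (15) and, for $j=0,\dots,m$,
$$|f^j(z+sh)-f^j(z)-s\langle\nabla f^j(z),h\rangle|\le(1-\alpha)\delta\bar\epsilon s,$$
$$|f^j(z+sh)-f^j(z)|\le(1-\alpha)\bar\epsilon.$$

Write $\epsilon=\epsilon(z)$. For $j\in J_\epsilon(z)$, (12) gives
$$f^j(z+sh)-\psi_0(z)\le(1-s)(f^j(z)-\psi_0(z))-\delta\epsilon s+(1-\alpha)\delta\epsilon s\le-\alpha\delta\epsilon s.\tag{A1}$$
For the other constraints the left side is at most $-\alpha\epsilon\le-\alpha\delta\epsilon s$. If $z\in F$, the cost inequality in (16) follows from (12) in the same way.

So all $s\le\bar s$ are acceptable, and the step chosen is at least $\beta\bar s$. We may take $\Delta(Z)=\alpha\delta\bar\epsilon\beta\bar s$. Feasibility is preserved by (16). □

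Before proving Lemma 3, we record the optimality conditions of the program for $\theta^3(z)$. Let $\zeta^0=\gamma\psi_0(z)$ and $\zeta^j=\psi_0(z)-f^j(z)$, all of which are nonnegative. Let $u=u(z)$ and $v=\phi(z,u)$. There are weights $\nu^j\ge0$, $j=0,\dots,m$, with sum one, such that
$$u=-\sum_j\nu^j\nabla f^j(z),\qquad\langle\nabla f^j(z),u\rangle=v+\zeta^j\ \text{ whenever }\nu^j>0.\tag{A2}$$
Averaging gives $v=-\|u\|^2-\sum_j\nu^j\zeta^j$. Hence, for $\pi=3$,
$$\delta\epsilon(z)=\tfrac12\|u\|^2+\sum_j\nu^j\zeta^j,\qquad|v|\le2\epsilon(z),\qquad\tau(z)\le\sqrt{2\epsilon(z)}.\tag{A3}$$

**Proof of Lemma 3.** Write $I=I(\hat z)$ and $N=N(\hat z)$. Let $\mu$ be a multiplier for which (5) fails, and let $H=H(\hat z,\mu)$ and $\mathcal L=\sum_{j\in N}\mu^jf^j$.

*(1) An auxiliary function.* If $\hat z\in F$, let $j^*=0$, $\bar\mu=\mu^0$, and $c^j=f^j$ for $j\in I$. Here $\bar\mu>0$ by (4). If $\hat z\notin F$, fix $j^*\in I$, and let $\bar\mu=1$ and $c^j=f^j-f^{j^*}$ for $j\in I$.

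Let $P(z)$ be the orthogonal projector onto $\{d\mid\langle\nabla c^j(z),d\rangle=0,\ j\in I\}$. By regularity, a subfamily of the $\nabla c^j$ which is a basis of their span at $\hat z$ remains one nearby. Hence $P$ is $C^1$ near $\hat z$. By (3), the range of $P(\hat z)$ is $T(\hat z)$. In both cases,
$$P(z)\nabla\mathcal L(z)=\bar\mu P(z)\nabla f^{j^*}(z).$$

Choose a unit vector $e\in T(\hat z)$ and a $\lambda>0$ with $P(\hat z)He=-\lambda e$. Define
$$e(z)\triangleq P(z)e,\qquad a(z)\triangleq-\langle\nabla\mathcal L(z),e(z)\rangle=-\bar\mu\langle\nabla f^{j^*}(z),e(z)\rangle.$$
The function $a$ is $C^1$. Since $\nabla\mathcal L(\hat z)=0$, we have $a(\hat z)=0$ and $\nabla a(\hat z)=-He$. Therefore
$$\nabla a(z)=\lambda e(z)+g(z),\qquad g\text{ continuous},\qquad P(\hat z)g(\hat z)=0.\tag{A4}$$

By (18), there are $b>0$ and $0<\eta_1<\eta_2<\Gamma(\hat z)$ such that the event
$$E\triangleq\{\langle\xi,e\rangle\ge b,\ \eta_1\le\eta\le\eta_2\}$$
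has probability at least $\chi$. Replacing $e$ by $-e$ changes the sign of $a$ and preserves the probability of $E$. We choose all constants below to serve for both signs. It then suffices to show that the stage reaches $W(\hat z,\Delta)$ whenever $a(w)\ge0$ and $E$ occurs.

Let $B=B(\hat z,\rho)$. We shall decrease $\rho$ several times, which does not invalidate constants already chosen. By Lemma 1(iv), we may assume the following for $z\in B\setminus\Sigma$, $z'\in B$ and $\eta\in[\eta_1,\eta_2]$:

- $|a(z')|\le1$, $\epsilon(z)\le1$ and $J_{\epsilon(z)+\eta}(z)=I$;
- $\psi(z')\le\eta_1$ if $\hat z\in F$, and $\psi(z')>\eta_2$ if $\hat z\notin F$;
- $f^j(z')-\psi_0(z)\le-\epsilon(z)$ for $j\in\underline m\setminus I$.

Consequently, for these $z$ and $\eta$,
$$K(z,\eta)=\{p\mid P(z)p=p,\ \langle\nabla f^{j^*}(z),p\rangle\le0\}.\tag{A5}$$

*(2) A lower bound on the tolerance.* We show that, for small $\rho$ and some $c_1>0$,
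$$z\in B,\ a(z)>0\quad\Longrightarrow\quad z\notin\Sigma\ \text{ and }\ \epsilon(z)\ge c_1a(z)^2.\tag{A6}$$

Suppose that $\hat z\in F$. By (4), there is a $d_0$ with $\langle\nabla f^j(z),d_0\rangle\le-1$ for $j\in I$ and $z\in B$. Let $Q\ge1$ bound $\|d_0\|$ and $|\langle\nabla f^0(z),d_0\rangle|$ on $B$. Put
$$d=\tfrac12e(z)+td_0,\qquad t=a(z)/(4Q).$$
Then $\|d\|\le1$ and $\langle\nabla f^j(z),d\rangle\le-t$ for $j\in I$. Also $\langle\nabla f^0(z),d\rangle\le-a(z)/(2\bar\mu)+a(z)/4\le-t$.

Suppose that $\hat z\notin F$. Fix $\vartheta\in(0,1]$ with $\vartheta(\|\nabla f^0\|+1)\le\psi$ on $B$, and put $d=\vartheta e(z)$ and $t=\vartheta a(z)$. Then $\langle\nabla f^j(z),d\rangle=-t$ for $j\in I$, and $\langle\nabla f^0(z),d\rangle-\psi_0(z)\le-\vartheta\le-t$.

In both cases $t\to0$ as $z\to\hat z$, so $J_t(z)\subset I$ for small $\rho$. Lemma 1(i) now gives (A6).

*(3) The function $a$ increases.* Let $z\in B\setminus\Sigma$, let $a(z)\ge0$, and let $E$ occur. Write $h=u+p$ as in (14), and abbreviate $\epsilon=\epsilon(z)$, $\tau=\tau(z)$, $R=R(\epsilon)$. Note that $R\ge R(1)>0$. The terms $o(1)$ below tend to zero as $z\to\hat z$, uniformly on $E$.

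By (A5), $e(z)\in K(z,\eta)$. Since $p$ is a projection onto a closed convex cone, $\|p\|\le\tau R$ and $\langle\tau R\xi-p,e(z)\rangle\le0$. Thus $\langle p,e(z)\rangle\ge\tau R(b-o(1))$. By (A4) and $P(z)p=p$,
$$\langle\nabla a(z),p\rangle=\lambda\langle e(z),p\rangle+\langle P(z)g(z),p\rangle\ge\tau R(\lambda b-o(1)).\tag{A7}$$

We claim that
$$\langle\nabla a(z),u\rangle\ge-o(1)\,\tau R.\tag{A8}$$
In case (a), this follows from $\|u\|\le\tau$ and $R\to\infty$.

In case (b), (A3) shows that $u\to0$ and $v\to0$ as $z\to\hat z$. For $j\notin N$, $\zeta^j$ has a positive limit, so (A2) gives $\nu^j=0$ near $\hat z$. Every limit of the weights $\nu$ is therefore a multiplier at $\hat z$. By nondegeneracy, the $\nu^j$, $j\in N$, are bounded away from zero near $\hat z$.

It follows from (A3) that $\zeta^j=O(\epsilon)$ for $j\in N$, and then from (A2) that $\langle\nabla f^j(z),u\rangle=O(\epsilon)$ for $j\in N$. Hence $\langle\nabla c^j(z),u\rangle=O(\epsilon)$ for $j\in I$. Using the basis chosen in part (1) and $\tau\ge\sqrt\epsilon$, we get
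$$\|u-P(z)u\|=O(\epsilon)=o(1)\,\tau.$$
With (A4), this yields $|\langle g(z),u\rangle|=o(1)\,\tau$. Finally, $\langle\nabla f^j(z),e(z)\rangle\le0$ for all $j\in N$, so $\langle e(z),u\rangle\ge0$ by (A2). This proves (A8).

Now $\|h\|\le\tau R(1+1/R(1))$. Let $\kappa=\lambda b/(4+4/R(1))$. For small $\rho$, (A7) and (A8) give
$$\langle\nabla a(z),h\rangle\ge\tfrac12\lambda b\,\tau R\ge2\kappa\|h\|.\tag{A9}$$
Decrease $\rho$ so that $2\rho<c_1\kappa^2$ and any two values of $\nabla a$ on $B$ differ by at most $\kappa$ in norm. The mean value theorem then gives
$$a(z+sh)\ge a(z)+\kappa s\|h\|\quad\text{whenever }s>0\text{ and }z+sh\in B.\tag{A10}$$

*(4) The stage leaves a fixed ball.* By (15) and Lemma 1(iv), for each $r>0$ there is an $r^-\in(0,r)$ such that every step of length at most $M\sqrt{\epsilon(z)}$ from a point $z\in B(\hat z,r^-)\setminus\Sigma$ stays in $B(\hat z,r)$. Let $r_1=\rho^-$. For $r\in(0,r_1]$, let
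$$Z_r\triangleq\{z\in B\mid|a(z)|\ge\kappa r/2\}.$$
This set is compact. By (A6), applied with both signs of $e$, it does not meet $\Sigma$.

Let $w\in B(\hat z,r/2)\setminus\Sigma$ satisfy $a(w)\ge0$, and let $E$ occur. We claim that each subsequent iterate $z$, up to and including the first one outside $B(\hat z,r)$, lies in $B$, satisfies
$$a(z)>0,\qquad a(z)\ge\kappa\|z-w\|,\tag{A11}$$
and does not end the stage. If the claim holds for the preceding iterates, then $z\in B$ by the choice of $r_1$, and (A11) follows by summing (A10). Then (A6) and $\|z-w\|\le2\rho<c_1\kappa^2$ give $\epsilon(z)>\|z-w\|^3$, so the stage continues. The claim follows by induction.

The iterates cannot remain in $B(\hat z,r)$ forever. If they did, then since $a$ increases they would have an accumulation point with $a>0$. By (A6) it would be noncritical, contrary to Lemma 2 and the first part of Theorem 1. So the stage leaves $B(\hat z,r)$. By (A11), its first iterate outside this ball lies in $Z_r$.

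*(5) The stage reaches $W(\hat z,\Delta)$.* Let $\Delta_1=\Delta(Z_{r_1})$, and let $y$ be the successor of the first iterate outside $B(\hat z,r_1)$.

Suppose that $\hat z\notin F$. Then $B\cap F=\emptyset$, and $\psi(y)\le\psi(w)-\Delta_1$. Choose $V\subset B(\hat z,r_1/2)$ so that $\psi<\psi(\hat z)+\Delta_1/2$ on $V$. Then $y\in W(\hat z,\Delta)$ with $\Delta=\min\{\Delta_1/2,\psi(\hat z)\}$.

Suppose that $\hat z\in F$. Choose $r_2\le r_1$ so that $f^0\le f^0(\hat z)+\Delta_1/2$ on $B(\hat z,r_2)$, and let $r_3=(r_2^-)^-$. Choose $V\subset B(\hat z,r_3/2)$ so that $\psi<\Delta(Z_{r_3})$ on $V$. Let $y'$ be the successor of the first iterate outside $B(\hat z,r_3)$.

The point $y'$ is feasible, since either its predecessor is feasible or $\psi(y')\le\psi(w)-\Delta(Z_{r_3})<0$. All iterates from $w$ to $y'$ lie in $B(\hat z,r_2)$, so $y'$ precedes the exit from $B(\hat z,r_1)$. Hence $y\in F$ and
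$$f^0(y)\le f^0(y')-\Delta_1\le f^0(\hat z)-\Delta_1/2.$$
We take $\Delta=\Delta_1/2$. This proves the first assertion.

*(6) The number of iterations.* Let $\pi=3$, let $R$ have the stated form, and let $L>0$ be a Lipschitz constant for the gradients on $B$. Consider an iterate $z$ of the stage before the exit from $B(\hat z,r_1)$. For $\pi=3$, the first inequality of (12) holds for $u$ and every $j\in\underline m$. It therefore holds for $h$ and every $j\in I$. Let
$$0<s\le\min\Big\{1,\ \frac{M\sqrt\epsilon}{\|h\|},\ \frac{2(1-\alpha)\delta\epsilon}{L\|h\|^2}\Big\}.$$
Then $z+sh\in B$, and the Taylor remainders are at most $(1-\alpha)\delta\epsilon s$. So (A1) holds for $j\in I$, as does the cost test if $z\in F$. The constraints outside $I$ are covered by the last condition imposed on $B$ in part (1). Also $z+sh\notin\Sigma$, by (A10) and (A6). Thus every such $s$ is acceptable.

By (A3), (A9) and the bound on $\|h\|$ in part (3), the ratio $\|h\|/(R\sqrt\epsilon)$ lies between positive constants. Hence, by (A10), the next iterate $z^+$ satisfies
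$$a(z^+)\ge a(z)+c_2\sqrt{\epsilon(z)}/R(\epsilon(z))\tag{A12}$$
for some constant $c_2>0$.

Let $\Lambda=1+\log(1/\epsilon(w))$, and let $a_1$ be the value of $a$ after the first step. By (A12), $\log(1/a_1)=O(\Lambda)$. At the later iterates $\epsilon\ge c_1a_1^2$, so $R(\epsilon)=O(\Lambda^q)$. By (A6) and (A12), each later step multiplies $a$ by at least $1+c_3\Lambda^{-q}$, with $c_3>0$ constant. Since $a\le1$ on $B$, the exit occurs within $O(\Lambda^{1+q})$ steps, and one more step produces $y$. □

## Appendix B

The following examples, with $z=(x,y)$, show the scope of Theorem 2.

**Example 1.** Let $f^0=y-x^2+x^4/2$ and $f^1=-y$. The assumptions of [1] hold. The critical points are the minimizers $(\pm1,0)$ and the origin, which is a nondegenerate saddle point.

From $z_0=(0,1)$ with $\pi=3$, the directions of [1] have zero first component. The iterates stay on the segment $\{0\}\times[0,1]$, and therefore stop at the origin or converge to it. The iterates of the present algorithm remain in a compact level set. For any constant amplitude, with probability one they accumulate only at minimizers.

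**Example 2.** Let $f^0=y^2+xy-x^2+x^4$ and $f^1=-y$. The origin is a saddle point at which the active constraint has multiplier zero, so strict complementarity fails. When the amplitude is unbounded, Theorem 2(ii) excludes it almost surely for all five values of $\pi$.

**Example 3.** Let $f^1=1-x^2-y^2$, with any $C^2$ cost. Condition (4) fails at the origin, so the theorem of [1] does not apply. The origin is the only infeasible critical point, and it is a saddle point in our sense. Under the hypotheses of the Corollary, all accumulation points are feasible with probability one.

**Example 4.** Let $f^0=y+x^4$, $f^1=-y$ and $f^2=-y-x^2$. Condition (4) holds everywhere. The origin is the global minimizer and the only critical point, so every run from a feasible point converges to it. The multiplier $(\frac12,0,\frac12)$ violates (5). Thus the constant rank condition cannot be omitted from Theorem 2(ii).
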